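# Constant-factor approximation algorithms for competitive facility location with strict preferences and an unknown Follower

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bilevel programming problem; (r|p)-centroid; Approximation algorithm; Linear programming; Uncertainty

## Abstract

We consider two location games in which a Leader and then a Follower open facilities at a common finite set of sites, and each consumer ranks the sites strictly. A solution is evaluated by the Leader's loss. For the discrete (r|p)-centroid problem we give a polynomial algorithm that chooses p sites without knowing r. Its loss is at most 47 times the optimum for all r simultaneously. Unless P = NP, no ratio below 2 is attainable, and no finite ratio is attainable if ties are allowed and go to the Leader.

The second game has fixed costs and revenues that do not depend on the site. The Follower's costs are multiplied by a random factor unknown to the Leader. If this factor has a nonincreasing step density and the costs of the two sides are proportional up to a constant, we approximate the least expected loss within a constant factor. If the factor is known, this is impossible unless P = NP.

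## 1. Introduction

We study the location of facilities by two competing firms. The first firm, the Leader, opens facilities at some of the available sites. The second, the Follower, observes this decision and opens its own. Each consumer then goes to the owner of the open facility that he ranks highest.

This Stackelberg game has two standard forms. In Hakimi's (r|p)-centroid problem [1], the sides open p and r facilities, and the Leader minimizes the demand captured by the Follower. In the model of Beresnev [2], the sides pay fixed costs and maximize their profits. Both problems are $\Sigma_2^P$-hard [3–5]. Both also assume that the Leader knows the Follower's resources. Removing such assumptions about the Follower is named in [2] as an important direction.

Most work on these problems concerns heuristics, exact methods and bounds for them [2,6,7], or paths and trees [8]. For logit demand, Qi, Jiang and Shen [9] approximate the Leader's share by a mixed-integer program, with a ratio that depends on the data. On general networks the centroid problem admits no constant-factor approximation unless P = NP [3]. That result, however, concerns a model in which ties occur and are awarded to the Leader. The preferences in [2] are strict, as are the preferences defined by distances in general position.

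The closest positive results come from voting theory, where the case r = 1 appears under the names of θ-winning sets [10] and local stability [11]. Jiang, Munagala and Wang [12], building on [13], showed that the Leader can hold any single facility of the Follower to a fraction 16/p of the demand. The constant was reduced to 9.83 in [14] and then to 4.911 [15,16]. These bounds compare the loss with the total demand. They give no approximation ratio, because the optimal loss may be arbitrarily smaller.

In this paper we show that, for strict preferences and a common set of sites, the (r|p)-centroid problem has a polynomial 47-approximation algorithm. The algorithm opens exactly p facilities and assumes nothing about the network. It also does not use r. Thus one decision of the Leader is within a constant factor of optimal against Followers of every size. To our knowledge, even the existence of such a decision is new. A randomized version covers consumers who divide their demand equally among the nearest facilities. It also covers the Huff, or logit, rule when the ratios of attractions are polynomially bounded.

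We then turn to the model of [2] with revenues independent of the site, and multiply the Follower's costs by a random factor. If the factor has a nonincreasing step density, we approximate the least expected loss within $120\sigma$. Here $\sigma$ measures how far the costs of the two sides are from proportional. For an arbitrary finite distribution we obtain the ratio $32\sigma/\delta$, provided that our solution faces Follower's costs higher by a factor $1+\delta$, where $0<\delta\le1$. The order $1/\delta$ is optimal unless P = NP. All these ratios refer to the Leader's loss, not to the Leader's profit.

The main tool is a fractional location that no other fractional location beats in a vote of the consumers. It is an analogue of maximal lotteries [17] and popular mixed matchings [18]. A related fractional equilibrium, obtained from a fixed-point theorem, appears in [19]. The new step is to show that its dual prices bound the loss of every integer solution from below for all r at once, and also permit rounding within the exact budget.

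The paper has seven sections. Section 2 states the models. Section 3 gives an algorithmic form of the construction of [12,14]. Section 4 treats the centroid problem and Section 5 the problem with fixed costs. Section 6 contains the hardness results, and Section 7 concludes.

## 2. The competitive facility location problem

### 2.1. The model

Let $I=\{1,\dots,m\}$ be the set of sites, available to both sides, and let $J=\{1,\dots,n\}$ be the set of consumers. Consumer $j$ brings revenue $w_j>0$ and has a strict linear order $\succ_j$ on $I$. Put $W=\sum_j w_j$. All numerical data are rational.

We write $k\succ_j X$ if $k\succ_j i$ for all $i\in X$. This holds for every $k$ if $X=\emptyset$, and fails if $k\in X$. When the Leader opens $X$ and the Follower opens $Z$, the Follower captures the demand

$$D(Z,X)=\sum\{w_j : k\succ_j X\text{ for some }k\in Z\}.$$

### 2.2. Optimal solutions

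In the *centroid problem* we are given $p$ with $1\le p<m$. For $r\ge1$ put

$$V_r(X)=\max_{|Z|\le r}D(Z,X),\qquad V_r^*=\min_{|X|=p}V_r(X).$$

Adding sites to $X$ does not increase $V_r(X)$.

In the *problem with fixed costs*, site $i$ costs the Leader $f_i>0$ and the Follower $\theta g_i$, where $g_i>0$ and $\theta>0$. The Follower chooses $Z$ to maximize $D(Z,X)-\theta g(Z)$. Following the noncooperative rule of [2], it breaks ties against the Leader. For $X\neq\emptyset$ the Leader's *loss* is

$$\Lambda(X,\theta)=f(X)+D(Z,X),$$

and $\Lambda(\emptyset,\theta)=W$. The Leader's profit equals $W-\Lambda(X,\theta)$.

The Follower knows $\theta$, while the Leader knows only its distribution. The optimal value is

$$\Lambda^*=\min_X \mathbb E\,\Lambda(X,\theta).$$

For $\theta\equiv1$ this is the problem of [2] with $p_{ij}=w_j$, the case used in the experiments of that paper. Put

$$\sigma=\max_i (f_i/g_i)\cdot\max_i(g_i/f_i).$$

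Then $\sigma\ge1$, with equality for proportional costs. The instances in [2] have $\sigma\le1.6$.

### 2.3. Notation

- $t^+=\max\{t,0\}$.
- $f(X)=\sum_{i\in X}f_i$ and $f\cdot y=\sum_i f_iy_i$, and likewise for other vectors.
- $y(\succ_j k)$ is the sum of $y_i$ over all $i\succ_j k$. The sums $y(\succeq_j k)$, $y(\prec_j k)$ and $y(\preceq_j k)$ are defined similarly.
- $y(\succ_j X)$ is the sum of $y_i$ over all $i\succ_j X$.

## 3. Protecting a given demand

Both algorithms end by protecting some residual demand against every single facility of the Follower. The construction follows the scheme of [12,14]: apply the minimax theorem, sample, and repeat on the demand that remains. We include a proof because we need site costs, a deterministic polynomial algorithm and an explicit constant.

**Lemma 1.** *Let $\omega_j\ge0$ for $j\in J$, let $\Omega=\sum_j\omega_j$, and let $c_k>0$ for $k\in I$. In polynomial time one can find $Y\subseteq I$ such that $c(Y)\le 6.2\,\Omega$ and*

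$$\sum_{j:\,k\succ_jY}\omega_j\le c_k,\qquad k\in I.$$

**Proof.** If $\Omega\le\min_kc_k$, take $Y=\emptyset$. Otherwise perform the following round. Put

$$\varphi(s)=\tfrac13(4-s)^+,\qquad h_k(x)=\sum_j\omega_j\,\varphi\bigl(x(\succeq_jk)\bigr),$$

and consider the simplex $\Delta=\{x\ge0: c\cdot x=4\Omega\}$. Since $\varphi$ is nonincreasing,

$$\sum_kx_kh_k(x)\le\Omega\int_0^\infty\varphi(s)\,ds=\tfrac83\Omega .$$

The function $\sum_kx'_kh_k(x)$ is continuous, convex in $x$ and linear in $x'$. By the minimax theorem, some $x\in\Delta$ makes it at most $\frac83\Omega$ for all $x'\in\Delta$. Taking the vertices of $\Delta$ for $x'$ gives $h_k(x)\le\frac23c_k$ for all $k$. We find such an $x$ by linear programming.

Include each site $k$ in a set $Y_1$ independently with probability $\min\{1,x_k\}$. Put $s_j=x(\succ_jY_1)$. If $s_j>s$, then $Y_1$ misses the shortest initial segment of $\succ_j$ whose $x$-mass exceeds $s$. Hence $\Pr[s_j>s]\le e^{-s}$.

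Define new weights $\omega'_j=3\omega_j(1-\varphi(s_j))^+$, with sum $\Omega'$. Then

$$\mathbb E\,\omega'_j=\omega_j\int_1^4\Pr[s_j>s]\,ds\le(e^{-1}-e^{-4})\omega_j\le0.35\,\omega_j .$$

Therefore $\mathbb E[c(Y_1)+6.25\,\Omega']\le6.1875\,\Omega$. The value $\omega'_j$ depends only on the first chosen site in the order $\succ_j$. So conditional expectations are computable in polynomial time, and we can fix $Y_1$ site by site without exceeding this bound. Now round every $\omega'_j$ up to a multiple of $\Omega/(500n)$. This gives

$$c(Y_1)+6.25\,\Omega'\le6.2\,\Omega. \tag{1}$$

If $k\succ_jY_1$, then $x(\succeq_jk)\le s_j$, and so $\varphi(s_j)\le\varphi(x(\succeq_jk))$. Consequently

$$\sum_{j:\,k\succ_jY_1}\bigl(\omega_j-\tfrac13\omega'_j\bigr)^+\le h_k(x)\le\tfrac23c_k. \tag{2}$$

Repeat the round with the new weights until their sum is at most $\min_kc_k$. By (1), each round multiplies the sum by at most 0.992, so the number of rounds is polynomial. Because of the rounding, the encoding length of each weight grows only by $O(\log(2n))$ per round after the first.

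Let $Y$ be the union of the sets obtained. Adding the inequalities (1) gives $c(Y)\le6.2\,\Omega$. Fix $k$, and let $a_t$ be the total weight, before round $t$, of the consumers with $k\succ_jY$. After the last round this weight is at most $c_k$. By (2), $a_t\le\frac23c_k+\frac13a_{t+1}$. Backward induction gives $a_1\le c_k$. □

## 4. An algorithm for an unknown number of the Follower's facilities

### 4.1. A fractional solution and its prices

Let $P$ be the polytope of pairs $(y,z)$ satisfying

$$\sum_ky_k=p,\qquad \sum_kz_{kj}=1,\qquad 0\le z_{kj}\le y_k\le1,\qquad k\in I,\ j\in J.$$

We regard $z_j=(z_{kj})_{k\in I}$ as a probability distribution on the sites. Put

$$\pi_{kj}=z_{kj}+2z_j(\prec_jk),\qquad \Phi(z',z)=\sum_jw_j\sum_kz'_{kj}\pi_{kj}.$$

The function $\Phi$ describes a vote. Consumer $j$ draws one site from $z'_j$ and one from $z_j$. He gives two points to the better site, or one point to each if they coincide. Since $\sum_kz_{kj}\pi_{kj}=(\sum_kz_{kj})^2=1$, we have $\Phi(z,z)=W$.

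**Lemma 2.** *In polynomial time one can find $(y,z)\in P$ and numbers $\lambda\ge0$, $u_j\ge0$ such that $v_{kj}=(\pi_{kj}-u_j)^+$ and $T_k=\sum_jw_jv_{kj}$ satisfy*

$$z_{kj}>0\ \Rightarrow\ v_{kj}=\pi_{kj}-u_j,\qquad v_{kj}>0\ \Rightarrow\ z_{kj}=y_k, \tag{3}$$

$$y_k>0\ \Rightarrow\ T_k\ge\lambda,\qquad y_k<1\ \Rightarrow\ T_k\le\lambda. \tag{4}$$

**Proof.** The function $\Phi$ is bilinear and equals $W$ on the diagonal. By the minimax theorem, there is $(y,z)\in P$ with $\Phi(z',z)\le W$ for all $(y',z')\in P$. Replacing the inner maximization by its dual, we find this pair from one linear program of polynomial size.

With $\pi$ now fixed, $(y,z)$ itself maximizes the linear function $\Phi(\cdot,z)$ over $P$. It remains optimal when the equations $\sum_kz'_{kj}=1$ are relaxed to $\sum_kz'_{kj}\le1$. Indeed, $\pi\ge0$, and any partial assignment can be completed because $p\ge1$.

The dual of the relaxed program minimizes $\sum_jw_ju_j+p\lambda+\sum_k\gamma_k$ subject to

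$$u_j+v_{kj}\ge\pi_{kj},\qquad \sum_jw_jv_{kj}\le\lambda+\gamma_k,\qquad u,v,\gamma\ge0.$$

In an optimal dual solution we may lower $v_{kj}$ to $(\pi_{kj}-u_j)^+$. Then (3) and (4) follow from dual feasibility and complementary slackness. Since $p<m$, some $y_k$ is less than 1, and so $\lambda\ge T_k\ge0$. □

Fix this solution for the rest of the section. By (3), $y_kv_{kj}=z_{kj}v_{kj}$ for all $k$ and $j$, and

$$\sum_ky_kv_{kj}=\sum_kz_{kj}(\pi_{kj}-u_j)=1-u_j. \tag{5}$$

### 4.2. A lower bound for the loss of an arbitrary solution

Let $X^*$ be any set of $p$ sites, and let $k_j$ be its best site for consumer $j$. Put

$$a_j=z_j(\succ_jk_j),\qquad b_j=z_j(\prec_jk_j),\qquad A=\sum_jw_ja_j,\qquad B=\sum_jw_jb_j,$$

$$d=\sum_{k\notin X^*}y_k=\sum_{k\in X^*}(1-y_k).$$

Thus $A$ is the demand preferring the fractional solution, $B$ is the demand preferring $X^*$, and $d$ measures the distance between the two solutions.

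**Lemma 3.** *We have $B\le A$ and $\lambda d\le3A$. If $d=0$, then $A=0$. If $d>0$, then for every $r\geq1$*

$$V_r(X^*)\ge(1-e^{-r/d})A. \tag{6}$$

**Proof.** Put $E_j=\sum_{k\notin X^*}y_kv_{kj}$ and $F_j=\sum_{k\in X^*}(1-y_k)v_{kj}$. By (4),

$$\sum_jw_jE_j\ge\lambda d\ge\sum_jw_jF_j. \tag{7}$$

We have $z_{k_jj}=1-a_j-b_j$ and $v_{k_jj}\ge1-a_j+b_j-u_j$. Hence (5) gives

$$E_j-F_j=1-u_j-\sum_{k\in X^*}v_{kj}\le a_j-b_j.$$

Together with (7), this proves $B\le A$. Using (5) again,

$$E_j\le1-u_j-(1-a_j-b_j)(1-a_j+b_j-u_j)\le1-(1-a_j)^2+b_j^2\le2a_j+b_j.$$

Therefore $\lambda d\le2A+B\le3A$.

The sites that $j$ prefers to $k_j$ lie outside $X^*$ and have $y$-mass at least $a_j$. In particular, $A=0$ if $d=0$. If $d>0$, let the Follower draw $r$ sites independently, taking $k\notin X^*$ with probability $y_k/d$. Consumer $j$ is captured with probability at least

$$1-e^{-ra_j/d}\ge a_j(1-e^{-r/d}),$$

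where the inequality follows from concavity and $0\le a_j\le1$. Summing with the weights $w_j$ proves (6). □

### 4.3. Median sites

The *median site* $i(j)$ of consumer $j$ is his best site $i$ with $z_j(\succeq_ji)\ge\frac12$. It satisfies $z_{i(j)j}>0$ and $z_j(\preceq_ji(j))>\frac12$. Any site $k$ with $z_{kj}>\frac12$ is the median site.

We split $y$ into two parts by putting

$$t_k=\min\{y_k,1-y_k\},\qquad x_k=y_k-t_k=(2y_k-1)^+,\qquad q=\sum_kt_k.$$

The part $x$ will pay for median sites. The reserve $q$ will pay for protecting the consumers whose median sites stay closed. The next lemma shows that this reserve is large enough.

**Lemma 4.** *For every $k\in I$, the consumers with $k\succ_ji(j)$ have total weight at most $2\lambda$. Moreover, $R_0=\sum_jw_j(1-x_{i(j)})$ satisfies*

$$R_0\le2\lambda q,\qquad R_0\le2(A+B), \tag{8}$$

*where the second inequality holds for every choice of $X^*$.*

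**Proof.** Let $\ell_j$ be the mass that $z_j$ places on the worst site of its support. The value of $\pi$ at that site is $\ell_j$, so (3) gives $u_j\le\ell_j$.

Suppose that $k\succ_ji(j)$. Then

$$v_{kj}\ge2z_j(\preceq_ji(j))-\ell_j\ge z_j(\preceq_ji(j))>\tfrac12.$$

Hence $y_k=z_{kj}<\frac12$, and $T_k\le\lambda$ by (4). This proves the first assertion.

Put $Q_j=\sum_kt_kv_{kj}$. By (5), $Q_j=1-u_j-\sum_kx_kv_{kj}$. We claim that

$$1-x_{i(j)}=\min\{1,\,2(1-y_{i(j)})\}\le2Q_j. \tag{9}$$

Suppose first that $x_kv_{kj}=0$ for all $k$, so that $Q_j=1-u_j$. If $u_j\le\frac12$, then (9) holds. Otherwise $\ell_j\ge u_j>\frac12$, so the worst site of the support is the median site. Then $y_{i(j)}\ge u_j$, and (9) holds again.

Suppose now that $x_kv_{kj}>0$ for some $k$. Then $z_{kj}=y_k>\frac12$, so $k=i(j)$ and no other site has this property. Write $\eta=y_k$ and $b=z_j(\prec_jk)\le1-\eta$. Since $v_{kj}=\eta+2b-u_j$,

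$$Q_j-(1-\eta)=2\bigl[(\eta-u_j)(1-\eta)-(2\eta-1)b\bigr].$$

If $b=0$, then $u_j\le\ell_j=\eta$. If $b>0$, then $u_j\le\ell_j\le b\le1-\eta$, and so $\eta-u_j\ge2\eta-1$. In both cases the bracket is nonnegative. This proves (9).

Since $t_k>0$ implies $y_k<1$, it follows from (9) and (4) that $R_0\le2\sum_kt_kT_k\le2\lambda q$.

Finally, $1-x_{i(j)}\le2(a_j+b_j)$ for every $j$. This is clear if $a_j+b_j\ge\frac12$. Otherwise $z_{k_jj}>\frac12$, so $i(j)=k_j$ and $1-y_{i(j)}\le a_j+b_j$. Summing gives the second inequality in (8). □

### 4.4. The algorithm

1. Compute the solution of Lemma 2, the median sites and $q$.
2. Put $M_k=\sum_{j:\,i(j)=k}w_j$. Let $S$ consist of $p-\lfloor q\rfloor$ sites with the largest values $M_k$.
3. Put $\omega_j=w_j$ if $i(j)\notin S$, and $\omega_j=0$ otherwise. Let $R=\sum_j\omega_j$. If $R=0$, put $Y=\emptyset$. Otherwise obtain $Y$ from Lemma 1 with $c_k=6.2R/q$ for all $k$.
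4. Extend $S\cup Y$ arbitrarily to a set $X$ of $p$ sites.

**Theorem 1.** *For strict preferences on a common set of sites, the algorithm runs in polynomial time and returns a set $X$ of $p$ sites such that*

$$V_r(X)\le46.4\,V_r^*\qquad\text{for every } r\ge1.$$

*For $r\ge p$ the factor is at most 10.5.*

**Proof.** We have $0\le x_k\le1$ and $\sum_kx_k=p-q\le|S|$. Hence $\sum_{k\in S}M_k\ge\sum_kx_kM_k$, that is, $R\le R_0$. If $R>0$, then $q>0$ by (8), so step 3 is well defined. Lemma 1 gives $|Y|\le q$, and thus $|S\cup Y|\le p$. All steps take polynomial time.

Fix $r$, and let $X^*$ be optimal for this $r$. We bound $V_r(X)$ in two ways.

Consider a single facility of the Follower. By Lemma 4, it captures weight at most $2\lambda$ among the consumers with $i(j)\in S$. Among the others it captures at most $12.4\lambda$: this is trivial if $R=0$, and otherwise follows from $6.2R/q\le12.4\lambda$. Therefore

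$$V_r(X)\le14.4\,\lambda r. \tag{10}$$

Next, let a set $Z$ capture consumer $j$ from $X$, and suppose that $i(j)\in S$. Then $k\succ_ji(j)$ for some $k\in Z$. If $k\succ_jk_j$, then $Z$ also captures $j$ from $X^*$. Otherwise $k_j\succ_ji(j)$, and so $b_j>\frac12$. The consumers with $b_j>\frac12$ have weight at most $2B$. By (8) and Lemma 3,

$$V_r(X)\le V_r(X^*)+2B+R\le V_r^*+6A. \tag{11}$$

If $d=0$, then $A=0$ and $X$ is optimal. Otherwise put $\xi=r/d$. Combining (10) and (11) with Lemma 3, we obtain

$$V_r(X)\le\min\left\{\frac{43.2\,\xi}{1-e^{-\xi}},\ 1+\frac6{1-e^{-\xi}}\right\}V_r^*.$$

The first expression increases with $\xi$ and the second decreases. Both are less than 46.4 at $\xi=1/7$, because $1-e^{-1/7}>0.1331$. If $r\ge p$, then $\xi\ge1$ and the second expression is less than 10.5. □

The theorem extends to consumers who divide their demand. Let each order $\succ_j$ be random, and replace $D(Z,X)$ by its expectation in the definitions of $V_r$ and $V_r^*$.

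**Corollary 1.** *Suppose that independent samples of the orders are available. Suppose also that, for all $j$, $X$ and $Z$, the probability that $Z$ captures $j$ from $X$ is either zero or at least a given $\beta>0$. Then, in time polynomial in the input size and $1/\beta$, one can find $p$ sites $X$ that, with probability at least $1-2^{-m}$, satisfy $V_r(X)\le47\,V_r^*$ for all $r$.*

**Proof.** Replace consumer $j$ by $N$ consumers of weight $w_j/N$ with sampled orders. There are $n4^m$ capture probabilities. By the Chernoff bound, a suitable $N=O((m+\log n)/\beta)$ reproduces all of them with relative error at most $10^{-3}$, with the stated probability. Apply Theorem 1 to the sample, and note that $46.4\cdot1.001/0.999<47$. □

Equal division among the nearest open facilities corresponds to breaking ties uniformly at random, with $\beta=1/m$. Division in proportion to attractions $\alpha_{ij}>0$, as in the Huff and logit rules [9,20], corresponds to drawing the sites without replacement with probabilities proportional to $\alpha_{ij}$. Here $\beta=\min_{i,j}\alpha_{ij}/\sum_k\alpha_{kj}$. In both cases the Follower cannot use a site opened by the Leader.

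## 5. An algorithm for uncertain fixed costs of the Follower

### 5.1. The estimating problem

The upper bound of [2] rests on the fact that the Follower cannot improve an optimal solution by opening one more facility. We express this condition in a linear program, at several cost levels at once. Given finitely many levels $\theta_s\ge0$ with weights $\mu_s\ge0$, consider

$$\min\ f\cdot y+\sum_s\mu_sO_s,\qquad\text{where } O_s=\sum_jw_jo_{js}, \tag{12}$$

$$\sum_jw_j\bigl(1-o_{js}-y(\succeq_jk)\bigr)^+\le\theta_sg_k\qquad\text{for all }k,s, \tag{13}$$

$$\sum_ky_k\ge1,\qquad 0\le y_k\le1,\qquad0\le o_{js}\le1. \tag{14}$$

The variable $o_{js}$ is the part of consumer $j$ surrendered at level $s$. The positive parts are linearized in the usual way.

**Lemma 5.** *Let $y$ be the indicator vector of a nonempty set $X^*$, and let $Z$ be an optimal response at costs $\theta g$. Put $o_{js}=1$ if $Z$ captures $j$, and $o_{js}=0$ otherwise. Then (13) holds for this $s$ if $\theta\le\theta_s$, and also if $\theta\max_kg_k<\min_jw_j$.*

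**Proof.** The left side of (13) equals $D(Z\cup\{k\},X^*)-D(Z,X^*)$. By the optimality of $Z$, it is at most $\theta g_k$. It is also a sum of weights $w_j$, so it vanishes in the second case. □

### 5.2. Rounding

**Lemma 6.** *Let $(y,o)$ satisfy (13) and (14), and let $0<\delta\le1$. In polynomial time one can find a nonempty set $X$ with $f(X)\le(32\sigma/\delta)\,f\cdot y$ such that, for all $s$ and $Z$,*

$$D(Z,X)\ge(1+\delta)\theta_sg(Z)\quad\Rightarrow\quad D(Z,X)\le30\,O_s/\delta.$$

**Proof.** Let $S$ consist of the sites with $y_k\ge\frac16$ and one site of least cost $f_k$. Then $f(S)\le7f\cdot y$. Put

$$\rho_j=\min\{1,y(\succ_jS)\},\qquad R=\sum_jw_j\rho_j,\qquad G=g\cdot y>0.$$

We first bound $R$. Place the sites $k\succ_jS$ on the half-line, in the order $\succ_j$, as consecutive intervals of lengths $y_k<\frac16$. A point $t$ in the interval of $k$ satisfies $y(\succeq_jk)\le t+\frac16$. Hence

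$$\sum_ky_k\bigl(1-o_{js}-y(\succeq_jk)\bigr)^+\ge\int_0^{\rho_j}\bigl(\tfrac56-t\bigr)^+dt-o_{js}\ge\tfrac{25}{72}\rho_j-o_{js}.$$

The last step holds because the integrand is nonincreasing and has integral $25/72$ over $[0,1]$. Multiplying (13) by $y_k$ and summing over $k$, we obtain

$$R\le2.88\,(O_s+\theta_sG)\qquad\text{for every }s. \tag{15}$$

Put $\tau=\delta R/(4G)$. If $R=0$, let $Y=\emptyset$. Otherwise apply Lemma 1 with $\omega_j=w_j\rho_j$ and $c_k=\tau g_k$. In both cases $g(Y)\le24.8\,G/\delta$, so $f(Y)\le(24.8\,\sigma/\delta)f\cdot y$. The set $X=S\cup Y$ therefore has the required cost.

If $k\succ_jX$, then $y(\succeq_jk)\le y(\succ_jS)$, and hence

$$1\le o_{js}+\bigl(1-o_{js}-y(\succeq_jk)\bigr)^++\rho_j.$$

For each consumer captured by $Z$, choose a capturing site $k\in Z$ and multiply this inequality by $w_j$. Summing, and using (13) and Lemma 1, we find that $D=D(Z,X)$ satisfies

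$$D\le O_s+\theta_sg(Z)+\min\{R,\tau g(Z)\}. \tag{16}$$

Now assume that $\theta_sg(Z)\le D/(1+\delta)$.

If $\tau\le\delta\theta_s/1.1$, then (16) gives $D\le O_s+D(1+\delta/1.1)/(1+\delta)$. Thus $D\le11(1+\delta)O_s/\delta\le22\,O_s/\delta$.

Otherwise $\theta_sG<0.275R$, and (15) gives $R\le14\,O_s$. By (16), $D\le15\,O_s+D/(1+\delta)$. Thus $D\le30\,O_s/\delta$. □

**Theorem 2.** *Consider the problem with fixed costs, strict preferences and revenues independent of the site.*

*(a) Let $\theta$ have a nonincreasing density on $(0,\infty)$, given explicitly as a step function; for example, let $\theta$ be uniform on $(0,a]$. Then one can find in polynomial time a set $X$ with*
$$\mathbb E\,\Lambda(X,\theta)\le120\,\sigma\Lambda^*.$$

*(b) Let $\theta$ have an explicitly given finite distribution, and let $0<\delta\le1$. Then one can find in polynomial time a set $X$ with*
$$\mathbb E\,\Lambda(X,(1+\delta)\theta)\le(32\sigma/\delta)\,\Lambda^*.$$

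*Both bounds remain valid if the Follower answers $X$ by any solution of nonnegative profit instead of an optimal one.*

**Proof.** In each case we choose the levels so that the optimal value $H$ of (12)–(14) is at most the expected loss of every nonempty solution. If $H\ge W$, the empty solution is optimal and we return it. Otherwise $H\le\Lambda^*$, and we round an optimal solution of (12)–(14) by Lemma 6.

For (b), let $\theta_s$ and $\mu_s$ be the values of $\theta$ and their probabilities. Lemma 5 gives the required property of $H$. Lemma 6 bounds the expected loss by $(32\sigma/\delta)H$.

For (a), put $t_0=\min_jw_j/(2\max_kg_k)$ and $t_s=2^st_0$. Let $N\ge2$ be the least index with $t_N\ge W/\min_kg_k$. It is polynomial in the input size. Define

$$K_0=(0,t_0],\quad\theta_0=0;\qquad K_s=(t_{s-1},t_s],\quad\theta_s=t_s\quad(1\le s\le N),$$

and let $\mu_s=\Pr[\theta\in K_s]$. Given a nonempty $X^*$, choose in each $K_s$ a value of $\theta$ at which the Follower captures the least demand. Lemma 5 then yields a feasible solution of value at most $\mathbb E\,\Lambda(X^*,\theta)$.

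Apply Lemma 6 with $\delta=1$, and let $Z$ have nonnegative profit at costs $\theta g$.

- If $\theta>t_N$, then $Z=\emptyset$.
- If $\theta\in K_s$ with $s\ge3$, then $\theta>2\theta_{s-2}$, so $D(Z,X)\le30\,O_{s-2}$.
- If $\theta\le t_2$, we use the level $\theta_0=0$ and obtain $D(Z,X)\le30\,O_0$.

Since the density is nonincreasing, $\mu_s\le4\mu_{s-2}$ for $s\ge3$, and $\mu_0+\mu_1+\mu_2\le4\mu_0$. The expected loss is therefore at most

$$32\sigma\,f\cdot y+120\sum_s\mu_sO_s\le120\,\sigma H.\qquad\square$$

## 6. Limits of approximation

In the constructions below we specify only an initial segment of each order. The other sites follow it in any order.

### 6.1. The centroid problem

**Theorem 3.** *For every fixed $r\ge1$ and $\varepsilon>0$, the centroid problem with strict preferences has no polynomial $(2-\varepsilon)$-approximation algorithm unless P = NP.*

**Proof.** Take an instance of Vertex Cover with edge set $E$ and bound $h$, and fix an integer $t\geq1$. Form $r$ disjoint copies of the graph, and replace every edge by a path $v_0v_1\dots v_{2t+1}$. Put $h'=r(h+t|E|)$. The minimum vertex cover of the new graph has size at most $h'$ for a positive instance, and at least $h'+r$ for a negative one.

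The sites are the vertices and edges of the new graph and one more site $o$. Put $p=h'+1$. One consumer of weight $2r$ ranks $o$ first. Each edge $e=v_sv_{s+1}$ has the following consumers, with those of weight zero omitted:

- weight $s/(2t)$ and order $v_s\succ v_{s+1}\succ e\succ o$;
- weight $1-s/(2t)$ and order $v_{s+1}\succ v_s\succ e\succ o$;
- weight 1 and order $e\succ o$.

For a positive instance, let the Leader open $o$ and a vertex cover. An edge site then captures weight at most 1. A vertex site captures only consumers who rank it first, and they weigh at most $1+1/(2t)$. Hence $V_r^*\le r(1+1/(2t))$.

For a negative instance, let $|X|=p$. If $o\notin X$, the Follower captures weight at least $2r$ by opening $o$. Otherwise there are at least $r$ edges $e$ such that neither $e$ nor its ends belong to $X$; with fewer, we could build a cover of size less than $h'+r$. Opening $r$ of these edges captures weight $2r$. The ratio of the two bounds tends to 2 as $t$ grows, and $V_r(X)$ is computable in polynomial time for fixed $r$. □

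The same construction shows that neither assumption of Theorem 1 can simply be dropped. Delete the third consumer of every edge. Then either make the other two consumers indifferent between the ends of the edge, with ties going to the Leader, or forbid the vertex sites to the Follower. In both cases $V_r^*=0$ exactly for positive instances. So no finite ratio is attainable unless P = NP (compare [3]).

### 6.2. The problem with fixed costs

We use the following result [21]. There is $\varepsilon_0\in(0,1)$ such that, for formulas with three literals per clause and five occurrences of each variable, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses.

**Theorem 4.** *There is a constant $\alpha>0$ with the following property. Fix rational numbers $\delta\in(0,\frac15]$ and $\theta\in[1,1+\delta]$. Unless P = NP, no polynomial algorithm finds, for every instance with $f=g$, a set $X$ such that*

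$$\Lambda(X,\theta)\le(\alpha/\delta)\min_{X^*}\Lambda(X^*,1).$$

**Proof.** Take a formula as above with $M$ clauses and $3M/5$ variables, and put $L=1/\delta$. Introduce a site $o$ of cost 1. For each variable $x$ introduce sites $x$, $\bar x$, $s_x$ of cost 50, and for each clause $C$ a site $k_C$ of cost $L$. The consumers are as follows.

| Introduced | Weight | Order |
|---|---|---|
| once | $LM$ | $o$ |
| for each $x$ | 50 | $x\succ\bar x\succ o$ |
| for each $x$ | 40 | $s_x\succ x\succ o$ |
| for each $x$ | 20 | $\bar x\succ o$ |
| for each $C$ | 3 | $k_C\succ$ the literals of $C\succ o$ |
| for each $C$ | $L-1$ | $k_C\succ o$ |

A set $X$ defines an assignment: $x$ is true if $\bar x\in X$ or $X\cap\{x,s_x\}=\emptyset$, and false otherwise. We show that, for every $\theta\in[1,1+\delta]$, the loss $\Lambda(X,\theta)$ is at least $L$ times the number of violated clauses.

If $o\notin X$, the Leader loses the consumer of weight $LM$, and the claim holds. Let $o\in X$, and let $Z$ be an optimal response. Then $Z\cap X=\emptyset$. No site $s_x$ belongs to $Z$, since it earns at most 40. Nor does $Z$ contain both $x$ and $\bar x$, since dropping $\bar x$ would lose at most $20+15<50$.

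Moreover, $Z$ contains no false literal. If $x$ is true and $\bar x\in Z$, then $x,s_x\notin X$. Replacing $\bar x$ by $x$ gains at least 40 and loses at most 35. If $x$ is false and $x\in Z$, then $s_x\in X$ and $x,\bar x\notin X$. Replacing $x$ by $\bar x$ gains at least 20 and loses at most 15. Both replacements contradict optimality.

Let $C$ be a violated clause. If $k_C\notin X\cup Z$, then adding $k_C$ to $Z$ earns $L+2$ at cost $\theta L\le L+1$, which is impossible. So the Leader either pays $L$ for $k_C$ or loses both consumers of $C$. This proves the claim.

Suppose now that the formula has a satisfying assignment. Let $X^*$ consist of $o$ and the sites $s_x$ of the false variables, and let $\theta=1$. The set $X^*$ defines this same assignment. An optimal response contains every true literal, since adding a missing one would earn at least 70. It therefore captures all consumers of weight 3. A site $k_C$ would add only $L-1$, so none is opened. Hence

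$$\Lambda(X^*,1)\le1+120\cdot\tfrac35M+3M\le76M.$$

Put $\alpha=\varepsilon_0/77$. On a satisfiable formula, the supposed algorithm returns $X$ with $\Lambda(X,\theta)<\varepsilon_0LM$. The assignment defined by $X$ then violates fewer than $\varepsilon_0M$ clauses. This distinguishes the two classes of formulas. □

Taking $\theta=1+\delta$ shows that the order $1/\delta$ in Theorem 2(b) is optimal unless P = NP. Taking $\theta=1$ and $\delta$ arbitrarily small gives the following.

**Corollary 2.** *If the Follower's costs are known, then the Leader's least loss cannot be approximated within any constant factor in polynomial time unless P = NP, even for $f=g$.*

## 7. Conclusions

When both sides use the same sites, the absence of a constant-factor approximation for the centroid problem is caused by the treatment of ties. With strict preferences, one polynomially computable set of p sites is within a constant factor of optimal for every number of the Follower's facilities. With fixed costs proportional up to a constant, uncertainty about the Follower makes the problem easier to approximate. A known cost level admits no constant ratio unless P = NP, whereas a cost level with a nonincreasing step density admits one.

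We have not determined the best ratio for the centroid problem; unless P = NP, it lies between 2 and 46.4. Our results also do not cover revenues that depend on the serving facility, which the general model of [2] allows.
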